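\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\title{\bf The minimal variance of random imputation with real donors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The exact balanced imputation of Chauvet and Do Paco (2016) removes the imputation variance of a total, at the price of giving one non-respondent an average of two residuals. We ask how much variance must remain when every residual comes from a real donor, selected with exactly the prescribed probability. Under the regression imputation model and non-degeneracy conditions, we prove that the smallest imputation standard deviation is $\kappa^{1+o(1)}$. Here $\kappa$ is the smallest achievable probability that two independent imputations put the same total weight on every donor. Exact balance is thus impossible, but the optimal variance is exponentially small. Its exponent depends on the arithmetic of the weights and not on the error distribution. With $m$ non-respondents and $r$ equally likely donors, the optimal variance is $\binom{m+r-1}{m}^{-2+o(1)}$ for equal weights and $r^{-(2+o(1))m}$ for continuously distributed weights. Equal weights are the least favourable case.
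\end{abstract}

\section{Introduction}

\noindent When a survey item is missing, it is common to replace it with a prediction plus a residual borrowed at random from a respondent, called the donor. The borrowed residuals restore the dispersion of the variable, which matters for estimating its distribution function. They also add noise to the estimated total. Balanced imputation coordinates the choices of donors so that this noise cancels (Kalton and Kish, 1984; Chauvet et al., 2011). \\

\noindent Chauvet et al. (2011) select the donors by the cube method of Deville and Till\'e (2004), whose final rounding leaves some imputation variance. Chauvet and Do Paco (2016) omit this rounding. The variance then vanishes, but one imputed residual may be an average which no respondent has reported. They motivate this choice by observing that no general method is known for selecting real donors under exact balance. This raises a question which does not seem to have been studied: how small can the imputation variance be, if all donors are real and all donor probabilities are respected? \\

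\noindent Three lines of work are related. First, the most balanced sampling design with given inclusion probabilities solves a linear program (Deville and Till\'e, 2004). Hasler et al. (2026) search for its solution by a genetic algorithm, without determining its value. Second, our problem is one of minimizing the variance of a sum with given marginals, and a zero minimum is known as joint mixability (Wang and Wang, 2016). Numerical methods are discussed by Bernard and McLeish (2016). Third, $n$ independent random numbers can typically be split into two groups whose sums differ by about $\sqrt n\,2^{-n}$ (Karmarkar et al., 1986; see also Borgs et al., 2001, and Turner et al., 2020). Kallus (2018) obtains exponential rates for experiments with groups of equal size. We borrow from the partitioning literature the combination of moment methods and Fourier analysis. Its results do not apply here, for two reasons. In a partition, the right marginal probabilities are obtained by permuting the group labels, whereas permuting donors destroys the balance. Also, all non-respondents draw on the same residuals, so that exponentially many assignments may give the same total. \\

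\noindent In this work, we determine the minimal variance on the logarithmic scale, for unequal weights, unequal donor probabilities and estimated residuals. We show that it is given by a collision probability which does not involve the variable of interest. Section \ref{sec:frame} sets the notation. Section \ref{sec:imp} defines donor imputations and lists the assumptions. The results are stated and illustrated in Section \ref{sec:main}, and their limits are discussed in Section \ref{sec:final}. All proofs are in the Appendix.

\section{Finite population framework} \label{sec:frame}

\noindent A sample $S$ of size $n$ is selected in a population of size $N$. The sampling weights are $d_k$, and $\hat N=\sum_{k\in S}d_k$. The variable $y$ is observed on a set $S_r$ of $n_r$ respondents, and is missing on a set $S_m$ of $n_m$ non-respondents. With imputed values $y_k^*$, and $y_k^*=y_k$ for $k\in S_r$, the total and the distribution function are estimated by
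\[
\hat t_{yI}=\sum_{k\in S}d_ky_k^*,\qquad \hat F_I(t)=\hat N^{-1}\sum_{k\in S}d_k1(y_k^*\le t).
\]
We work conditionally on the sample, the response set and the auxiliary variables, and limits are taken as $n\to\infty$. The subscript $m$ in $P_m$ and $E_m$ refers to the model below. The subscript $I$ refers to the random choices made at the imputation stage, the data being fixed. An event holds \emph{with high probability} if its model probability tends to one.

\section{Imputed estimators} \label{sec:imp}

\subsection{Imputation model}

\noindent We use the model $y_k=z_k^\top\beta+v_k^{1/2}\epsilon_k$, where $z_k$ has fixed dimension $K$ and $v_k$ is known. The errors are independent and identically distributed given the conditioning above, as is the case under non-informative sampling and response. Each respondent $l$ has a prescribed donor probability $p_l$, which does not depend on the errors, with $\sum_{l\in S_r}p_l=1$. Writing $\tilde z_l=v_l^{-1/2}z_l$, we set
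\[
G=\sum_{l\in S_r}p_l\tilde z_l\tilde z_l^\top,\qquad
\hat B=G^{-1}\sum_{l\in S_r}p_lv_l^{-1}z_ly_l,\qquad
e_l=\frac{y_l-z_l^\top\hat B}{v_l^{1/2}}.
\]
The centred residuals are $\tilde e_l=e_l-\sum_{j\in S_r}p_je_j$. From now on, sums over $k$ run over $S_m$, and sums over $l$ or $j$ run over $S_r$.

\subsection{Imputation mechanism}

\noindent An \emph{assignment} $f$ gives a donor $f_k\in S_r$ to each $k\in S_m$, and yields $y_k^*=z_k^\top\hat B+v_k^{1/2}e_{f_k}$. A \emph{donor imputation} is a random assignment $J$ such that
\begin{equation}\label{eq:marg}
P_I(J_k=l)=p_l\qquad\text{for all }k\in S_m,\ l\in S_r.
\end{equation}
Its joint distribution may depend on the data in any way. All donor imputations have the same $E_I(\hat t_{yI})$ and the same $E_I\{\hat F_I(t)\}$. We define the normalized weights and the \emph{imbalance} by
\[
w_k=\frac nN d_kv_k^{1/2},\qquad W=\sum_kw_k,\qquad \xi(f)=\sum_kw_k\tilde e_{f_k}.
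\]
Then $\hat t_{yI}-E_I(\hat t_{yI})=(N/n)\xi(J)$. \\

\noindent The \emph{load} of donor $l$ is the total weight of its recipients,
\[
L_l(f)=\sum_kw_k1(f_k=l).
\]
The imbalance depends on $f$ only through the load vector $L(f)$. Indeed, $\xi(f)=\sum_l\{L_l(f)-Wp_l\}e_l=\sum_lu_l(f)\epsilon_l$, where
\begin{equation}\label{eq:u}
u_l(f)=L_l(f)-Wp_l-p_l\tilde z_l^\top G^{-1}\sum_j\tilde z_j\{L_j(f)-Wp_j\}.
\end{equation}
We denote by $\mathcal L$ the set of distinct load vectors.

\subsection{Regularity assumptions}

\noindent Let $\eta=\exp(-n^{0.01})$, which tends to zero faster than any power of $n$. We consider the following assumptions, with fixed constants $C_1,C_2,C_3$.
\begin{itemize}
\item[] H1: We have $\min(n_m,n_r)\ge n/C_1$. The numbers $nd_k/N$ and $v_k$ for $k\in S$, and $np_l$ for $l\in S_r$, lie in $[1/C_1,C_1]$.
\item[] H2: We have $\|z_l\|\le C_2$ for $l\in S_r$, and $\|G^{-1}\|\le C_2$.
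\item[] H3: The error distribution is fixed. It has mean zero, a finite variance and a density bounded by $C_3$.
\item[] H4: Every assignment satisfies $\|u(f)\|_\infty\ge\eta$.
\item[] H5: Distinct $\ell,\ell'\in\mathcal L$ satisfy $\|\ell-\ell'\|_\infty\ge\eta$.
\end{itemize}

\noindent Assumptions (H1) and (H2) are conditional counterparts of those of Chauvet and Do Paco (2016), with a non-response rate bounded away from zero. Their regularized estimator of $\beta$ then equals $\hat B$ if its threshold is small enough. Assumption (H5) holds whenever the $w_k$ are integer multiples of a common number $\ge\eta$, for example when they are recorded with $O(\log n)$ decimals. \\

\noindent Assumption (H4) excludes assignments which are balanced whatever the data. For hot-deck imputation ($z_k=v_k=1$), we have $u_l=L_l-Wp_l$. Then (H4) holds for large $n$ whenever $n_m<n_r$, since some donor is unused. If the weights and the donor probabilities are equal, it holds unless $n_r$ divides $n_m$. In that exceptional case, using all donors equally often gives exact balance, so that (H4) cannot simply be dropped. For ratio imputation ($v_k=z_k$), we have $u_l=L_l-p_l(W+\gamma z_l^{1/2})$ for a scalar $\gamma$ depending on $f$. If $\|u\|_\infty<\eta$, every unused donor satisfies $W+\gamma z_l^{1/2}=O(n\eta)$, which confines their $z_l$ to an interval of length $O(\eta)$. Hence (H4) holds for large $n$ if $n_r-n_m\ge2$ and no $n_r-n_m$ respondents have their $z_l$ in an interval of length $n\eta$.

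\section{Most balanced donor imputation} \label{sec:main}

\subsection{Motivation}

\noindent The smallest imputation variance of $\hat t_{yI}$ is $(N/n)^2V^*$, where
\[
V^*=\min_J E_I\{\xi(J)^2\}
\]
and the minimum is over all donor imputations. The more distinct values the imbalance takes, the closer to zero some of them should be. However, these values are only useful if they can be combined so as to satisfy (\ref{eq:marg}). We therefore introduce
\begin{equation}\label{eq:kappa}
\kappa=\min_J\sum_{\ell\in\mathcal L}P_I\{L(J)=\ell\}^2,
\end{equation}
the minimum being again over donor imputations. This is the smallest probability that two independent runs of an imputation give the same loads. It depends on the $w_k$ and the $p_l$ only. \\

\noindent If the donor probabilities are equal, then $\kappa=1/|\mathcal L|$. The lower bound follows from the Cauchy--Schwarz inequality. It is attained by drawing a load vector uniformly, taking an assignment with these loads, and permuting the donors uniformly at random.

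\subsection{An illustration}

\noindent The example of Chauvet and Do Paco (2016) has $4$ non-respondents and $6$ equally likely donors, hence $6^4=1296$ assignments. Its weights are proportional to $\sqrt{0.95}$, $\sqrt{4.4}$, $1$ and $\sqrt{0.5}$. Their subset sums are all distinct, so that the loads identify the assignment and $\kappa=1/1296$. With equal weights, the loads would only record how often each donor is used, and $\kappa=1/\binom94=1/126$. With weights $1,1,2,2$, there are $\binom72^2=441$ ways to distribute the two types of recipients. The relation $1+1=2$ makes some of them coincide, and $\kappa=1/371$.

\subsection{Properties of the minimal variance}

\noindent Proposition \ref{p:low} is a finite-sample lower bound, which shows that exact balance cannot be reached with real donors. Proposition \ref{p:up} shows that it can be approached exponentially closely, with no arithmetic condition on the weights, while the imputation variance of the distribution function still tends to zero.

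\begin{prop}\label{p:low}
Assume that (H3) holds, that $G$ is invertible, and that $\mu=\min_f\|u(f)\|_\infty>0$. Then for any $x>0$,
\[
P_m\big(\sqrt{V^*}\ge x\mu\kappa\big)\ge1-2C_3x.
\]
In particular, $V^*>0$ almost surely.
\end{prop}

\noindent Let $g(x)=(1+x)\log(1+x)-x\log x$ be the entropy of the geometric distribution on $\{0,1,\ldots\}$ with mean $x$.

\begin{prop}\label{p:up}
Assume that (H1)--(H3) hold. With high probability, there is a donor imputation $J$ all of whose outcomes satisfy
\[
|\xi(J)|\le\exp\Big\{-\sum_lg(n_mp_l)+n^{0.94}\Big\},
\]
and for which $\sup_tV_I\{\hat F_I(t)\}=O(n^{-1/5})$.
\end{prop}

\noindent Our main result is that the lower bound has the right exponent.

\begin{prop}\label{p:main}
Assume that (H1)--(H5) hold. Then $\kappa\le e^{-cn}$ for some $c>0$ and all large $n$, and with high probability
\[
|\log V^*-2\log\kappa|\le n^{0.95}.
\]
In particular, $V^*=\kappa^{2+o(1)}$. Moreover, with high probability there is a donor imputation all of whose outcomes satisfy $|\xi(J)|\le\kappa\exp(n^{0.94})$.
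\end{prop}

\noindent The exponent can be made explicit for the usual systems of weights. Assumption (H5) is not needed for this.

\begin{prop}\label{p:expl}
Assume that (H1)--(H4) hold. Each of the following conclusions holds with high probability.
\begin{itemize}
\item[(a)] Suppose that $S_m$ consists of a fixed number $H$ of classes, with sizes $m_h\ge n/C_1$ and a common weight $w_{(h)}$ within class $h$. Suppose that $|\sum_hi_hw_{(h)}|\ge\eta$ for every non-zero integer vector with $\max_h|i_h|\le\log^2n$. Then
\[
\log V^*=-2\sum_{h=1}^H\sum_lg(m_hp_l)+O(n^{0.95}).
\]
\item[(b)] Suppose that the $w_k$ are independent random variables, independent of the errors, with uniformly bounded densities. Then, the probability being also over the weights,
\[
\log V^*=2n_m\sum_lp_l\log p_l+O(n^{0.95}).
\]
\item[(c)] Suppose that $n_mp_l\le1$ for all $l$, and that the distinct values of the weights are at least $\eta$ apart. Let $m_1,m_2,\ldots$ be their multiplicities. Then
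\[
\log V^*=-2\log\frac{n_m!}{\prod_hm_h!}+O(n).
\]
\end{itemize}
In cases (a) and (b), the stated rate is attained by a donor imputation with $\sup_tV_I\{\hat F_I(t)\}=O(n^{-1/5})$.
\end{prop}

\noindent Case (a) describes hot-deck imputation across the strata of a stratified simple random sample. Case (b) describes weights built on a continuous size variable. Comparing case (a) for $H=1$ with Proposition \ref{p:up} shows that, under (H4), equal weights give the largest minimal variance up to a factor $e^{o(n)}$. \\

\noindent For example, consider the hot-deck with equally likely donors and a response rate of $70\%$. With equal weights, $V^*=\binom{n-1}{n_m}^{-2+o(1)}$, which decreases like $\exp(-1.22\ldots n)$. If the weights are distinct and at least $\eta$ apart, case (c) gives $V^*=n^{-(0.6+o(1))n}$.

\section{Final remarks} \label{sec:final}

\noindent We have shown that some departure from real donors is necessary for exact balance, and we have determined what it saves. The saving is exponentially small, and its exponent can be computed before the variable of interest is observed. \\

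\noindent The upper bounds are existence results. The optimal imputation solves a linear program with $n_r^{n_m}$ variables, and we give no efficient algorithm for it. The remainder $n^{0.95}$ and the rate $n^{-1/5}$ for the distribution function have not been optimized, and the asymptotic formulas are not meant as numerical approximations for small imputation classes. Balancing several totals at once is left open.

\section*{References}
\begin{description}
\item Bernard, C., and McLeish, D. (2016). Algorithms for finding copulas minimizing convex functions of sums. arXiv:1502.02130.
\item Borgs, C., Chayes, J., and Pittel, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. {\em Random Structures and Algorithms}, {\bf 19}, 247--288.
\item Chauvet, G., Deville, J.-C., and Haziza, D. (2011). On balanced random imputation in surveys. {\em Biometrika}, {\bf 98}, 459--471.
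\item Chauvet, G., and Do Paco, W. (2016). Exact balanced random imputation for sample survey data. arXiv:1608.04867.
\item Deville, J.-C., and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. {\em Biometrika}, {\bf 91}, 893--912.
\item Hasler, C., Eustache, E., and Till\'e, Y. (2026). In search of the most balanced sampling design. arXiv:2607.26544.
\item Hoeffding, W. (1951). A combinatorial central limit theorem. {\em Annals of Mathematical Statistics}, {\bf 22}, 558--566.
\item Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. {\em Journal of the Royal Statistical Society B}, {\bf 80}, 85--112.
\item Kalton, G., and Kish, L. (1984). Some efficient random imputation methods. {\em Communications in Statistics -- Theory and Methods}, {\bf 13}, 1919--1939.
\item Karmarkar, N., Karp, R. M., Lueker, G. S., and Odlyzko, A. M. (1986). Probabilistic analysis of optimum partitioning. {\em Journal of Applied Probability}, {\bf 23}, 626--645.
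\item Kleinberg, J., and Tardos, \'E. (2002). Approximation algorithms for classification problems with pairwise relationships. {\em Journal of the ACM}, {\bf 49}, 616--639.
\item Turner, P., Meka, R., and Rigollet, P. (2020). Balancing Gaussian vectors in high dimension. {\em Proceedings of the 33rd Conference on Learning Theory}.
\item Wang, B., and Wang, R. (2016). Joint mixability. {\em Mathematics of Operations Research}, {\bf 41}, 808--826.
\end{description}

\appendix

\section{Proof of Proposition \ref{p:low}}

\noindent The distributions of $L(J)$, as $J$ ranges over the donor imputations, form a compact convex set which does not depend on the errors. Let $P^*$ be the element attaining (\ref{eq:kappa}). The first-order condition gives $\sum_\ell Q(\ell)P^*(\ell)\ge\kappa$ for every $Q$ in this set. \\

\noindent Let $\xi_\ell$ be the imbalance associated with the load vector $\ell$. It is a linear combination of the errors with a coefficient of modulus at least $\mu$, so that its density is at most $C_3/\mu$. By a union bound, with probability at least $1-2C_3x$ we have $|\xi_\ell|\ge x\mu P^*(\ell)$ for all $\ell$. On this event, every donor imputation satisfies
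\[
\{E_I\xi(J)^2\}^{1/2}\ge\sum_\ell Q(\ell)|\xi_\ell|\ge x\mu\kappa,
\]
where $Q$ is the distribution of $L(J)$. \qed

\section{A balancing lemma}

\noindent In the sequel $n$ is large, and $c,C$ are positive constants which depend only on $K$, the error distribution and the constants in the assumptions. All estimates are uniform in the weights. We put $\rho=3n^{-0.1}$ and
\[
D_t(f)=\sum_{k,l}c_{kl}\{1(f_k=l)-p_l\},\qquad c_{kl}=\frac{d_k}{\hat N}1(z_k^\top\hat B+v_k^{1/2}e_l\le t).
\]
Then $0\le c_{kl}\le C/n$, and $V_I\{\hat F_I(t)\}=E_ID_t(J)^2$ for a donor imputation. We call a random assignment $J$ \emph{$\alpha$-spread} if
\[
P_I\{\|L(J)-x\|_\infty\le\eta/3\}\le\alpha\qquad\text{for every vector }x.
\]
All our upper bounds follow from the next lemma.

\begin{lem}\label{l:key}
Assume (H1)--(H3). Let $J^0$ be a random assignment, independent of the errors, such that
\begin{itemize}
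\item[(i)] $P_I(J_k^0=l)\le(1+\rho)p_l$ for all $k,l$;
\item[(ii)] no donor is ever used more than $n^{0.31}$ times;
\item[(iii)] $J^0$ is $\alpha$-spread, and $\delta=\alpha\exp(n^{0.93})\le1$.
\end{itemize}
With high probability, there is a donor imputation $J$ with $|\xi(J)|\le\delta$ for all outcomes, and
\begin{equation}\label{eq:D}
\sup_tE_ID_t(J)^2\le C\big\{\sup_tE_ID_t(J^0)^2+\rho^2\big\}.
\end{equation}
\end{lem}

\noindent We shall modify $J^0$ on a few units and retain only the outcomes with a tiny imbalance. The modifications can push the donor probabilities in any required direction, so that a mixture of them satisfies (\ref{eq:marg}) exactly. Two preliminary lemmas control the effect of the selection. \\

\noindent Let $\chi$ be either $\delta^{-1}1_{[0,\delta]}$ or $\delta^{-1}1_{[-\delta,0]}$. Fix a real even Schwartz function $\Phi$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\Phi_T(x)=T\Phi(Tx)$ and
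\[
T_0=n^{-0.15},\qquad T_1=\eta^{-4},\qquad\Psi=\chi-\chi*\Phi_{T_1},\qquad\Lambda=\chi*\Phi_{T_0}.
\]
Then $\|\Psi\|_1\le C$, $\|\Psi\|_\infty\le C/\delta$, $|\hat\Psi|\le1$, and $\hat\Psi=0$ on $[-T_1,T_1]$. Since the errors have a bounded density, their characteristic function $\varphi$ is square integrable and satisfies $|\varphi(s)|\le1-c\min(s^2,1)$. \\

\noindent A \emph{patch} $a$ prescribes donors for a subset of $S_m$, and $f[a]$ is the assignment $f$ overwritten by $a$. The patch is \emph{small} if the subset has at most $n^{0.905}$ units. A \emph{monomial} $\zeta(f)$ is a product of zero, one or two indicators $1(f_k=l)$.

\begin{lem}\label{l:high}
Under the assumptions of Lemma \ref{l:key}, with high probability,
\[
\big|E_I\{\zeta(J^0[a])\,\Psi(\xi(J^0[a]))\}\big|\le\exp(-n^{0.9})
\]
for all small patches $a$, all monomials $\zeta$ and both choices of $\chi$.
\end{lem}

\begin{proof}
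Fix $a,\zeta,\chi$. Let $q=\lceil n^{0.91}\rceil$ and $u=u(J^0[a])$. Note that $\|u\|_\infty\le Cn$. Say that $u$ is \emph{aligned with} a vector $x$ if, for some scalar $\lambda$, we have $|u_l-\lambda x_l|\le\eta/9$ for all but at most $2q$ donors. We claim that for any fixed $x$,
\begin{equation}\label{eq:align}
P_I(u\text{ is aligned with }x)\le\alpha':=\alpha\exp(Cn^{0.92}).
\end{equation}
By (\ref{eq:u}), $L(f)-u(f)$ lies in a fixed space $\mathcal Z$ of dimension at most $K+1$. The patch changes at most $2q$ loads. Alignment therefore puts $L(J^0)$ within $\eta/9$, in supremum norm, of a space spanned by $\mathcal Z$, $x$ and $4q$ coordinate vectors. There are at most $n^{4q}$ such spaces. In each of them, the points of norm at most $Cn$ are covered by $(Cn/\eta)^{4q+K+2}$ balls of radius $\eta/9$. Thus (iii) gives (\ref{eq:align}). Observe that $\alpha'/(\delta\eta)\le e^{-2q}$.

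By (\ref{eq:align}) with $x=0$, the outcomes with $\|u\|_\infty\le\eta/9$ contribute at most $C\alpha'/\delta\le e^{-q}$ to the expectation in the lemma. Let $Z$ be the contribution of the other outcomes. With $u'$ an independent copy of $u$,
\begin{equation}\label{eq:second}
E_mZ^2\le E_I\Big[1\{\|u\|_\infty,\|u'\|_\infty>\eta/9\}\,\big|E_m\Psi(u^\top\epsilon)\Psi(u'^\top\epsilon)\big|\Big].
\end{equation}

Suppose first that there are $q$ disjoint pairs $\{l,j\}$ with $|u_lu_j'-u_ju_l'|\ge\eta^3$. By Fourier inversion, the inner expectation in (\ref{eq:second}) has modulus at most
\[
\iint_{|s|,|s'|\ge T_1}\prod_l|\varphi(su_l+s'u_l')|\,ds\,ds'.
\]
For each pair, inverting the corresponding $2\times2$ matrix shows that one of the two arguments of $\varphi$ has modulus at least $\eta^3T_1/(Cn)\ge1$. Hence $q-2$ of the pairs give a factor $(1-c)^{q-2}$. By the Cauchy--Schwarz inequality and a change of variables, the product over the two remaining pairs has integral at most $\eta^{-3}\|\varphi\|_2^4$ over the plane, which also justifies the inversion. The resulting bound is $e^{-cq}$.

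Otherwise, remove a maximal disjoint family of such pairs, which covers fewer than $2q$ donors. Among the remaining entries of $u$ and $u'$, suppose that $u_j$ has the largest modulus. If $u_j\ne0$, every remaining $l$ satisfies
\[
\Big|u_l'-\frac{u_j'}{u_j}u_l\Big|\le\min\Big(\frac{\eta^3}{|u_j|},2|u_j|\Big)\le\sqrt2\,\eta^{3/2}\le\frac\eta9.
\]
So $u'$ is aligned with $u$, and this is also true if $u_j=0$. If the largest entry belongs to $u'$, the roles are exchanged. By (\ref{eq:align}), this second case has probability at most $2\alpha'$. The density of $u^\top\epsilon$ is at most $9C_3/\eta$, so that the inner expectation is at most $C\|\Psi\|_\infty\|\Psi\|_1/\eta\le C/(\delta\eta)$.

Altogether $E_mZ^2\le e^{-cq}$. There are at most $\exp(Cn^{0.905}\log n)$ triples $(a,\zeta,\chi)$. Markov's inequality and a union bound complete the proof.
\end{proof}

\begin{lem}\label{l:res}
Under the assumptions of Lemma \ref{l:key}, the following hold with high probability.
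\begin{itemize}
\item[(a)] We have $\max_l|\tilde e_l|\le2\sqrt n$ and $\sum_l\tilde e_l^2\le Cn$.
\item[(b)] Both sets $S_\pm=\{l:c\le\pm\tilde e_l\le C\}$ have $p$-probability at least $c$.
\item[(c)] For all $|s|\le\eta^{-5}$, we have $|\sum_lp_l\exp(is\tilde e_l)|\le|\varphi(s)|+n^{-0.4}$.
\item[(d)] We have $P_I\{|\xi(J^0)|>n^{0.82}\}\le n^{-10}$.
\end{itemize}
\end{lem}

\begin{proof}
We have $e_l=\epsilon_l-\tilde z_l^\top\hat b$, where $\hat b=G^{-1}\sum_lp_l\tilde z_l\epsilon_l$ and $E_m\|\hat b\|^2\le C/n$. With high probability $\|\hat b\|\le n^{-0.4}$ and, the variance being finite, $\max_l|\epsilon_l|\le\sqrt n$. We work on this event. Also, $\max_l|\tilde e_l-\epsilon_l|\to0$ in probability. Parts (a) and (b) follow from the law of large numbers, since the errors take both signs.

For (c), fix $s$ and a vector $b$. The mean of $\sum_lp_l\exp\{is(\epsilon_l-\tilde z_l^\top b)\}$ has modulus at most $|\varphi(s)|$. By Hoeffding's inequality, a deviation larger than $n^{-0.4}/2$ has probability at most $4\exp(-cn^{0.2})$. Apply this on a grid of mesh $\eta^6$ in $\{|s|\le\eta^{-5},\|b\|\le1\}$, which has at most $\exp(Cn^{0.01})$ points. Moving to the nearest grid point changes both the sum and $\varphi$ by $O(\eta)$. Now take $b=\hat b$; centring the residuals does not change the modulus.

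For (d), fix an outcome $f$ of $J^0$. Then
\[
\xi(f)=\sum_l\{L_l(f)-Wp_l\}\,\epsilon_l1(|\epsilon_l|\le\sqrt n)+O(n^{0.6}).
\]
The sum has model mean zero, because its coefficients add up to zero. By (ii), its terms are bounded by $Cn^{0.81}$ and its variance by $Cn^{1.31}$. By Bernstein's inequality, its modulus exceeds $n^{0.82}/2$ with probability at most $2\exp(-cn^{0.01})$. Averaging over $f$ and using Markov's inequality gives (d).
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:key}]
Fix errors satisfying Lemmas \ref{l:high} and \ref{l:res}. Let $\mathcal Q$ be the compact convex set of distributions on $\{f:|\xi(f)|\le\delta\}$ which satisfy (\ref{eq:D}), for a large enough constant $C$. For an array $\theta=(\theta_{kl})$, put
\[
\Theta(f)=\sum_{k,l}\theta_{kl}\{1(f_k=l)-p_l\}.
\]
By the separating hyperplane theorem, some element of $\mathcal Q$ satisfies (\ref{eq:marg}) provided that, for every $\theta$, there is $Q\in\mathcal Q$ with $E_Q\Theta\ge0$. We fix $\theta$ and construct $Q$.

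\medskip\noindent\emph{Step 1: reduction of the direction.} Use the norm $\|\theta\|=\sum_{k,l}p_l|\theta_{kl}|$. Choose scalars $\gamma_k,\gamma$ which minimize the norm of $\theta'_{kl}=\theta_{kl}-\gamma_k-\gamma w_k\tilde e_l$. Then $\Theta=\Theta'+\gamma\xi$, where $\Theta'$ is associated with $\theta'$. Choose $\chi$ so that $\gamma x\ge0$ on its support. By duality for the distance to a subspace, there is an array $\sigma$ with $|\sigma_{kl}|\le1$ and
\begin{equation}\label{eq:dual}
\sum_lp_l\sigma_{kl}=0\ \text{ for all }k,\qquad\sum_{k,l}p_l\sigma_{kl}w_k\tilde e_l=0,\qquad\sum_{k,l}p_l\sigma_{kl}\theta'_{kl}=\|\theta'\|.
\end{equation}

\noindent\emph{Step 2: two modifications.} Define $\nu_{kl}$ by
\[
3\rho\,\nu_{kl}=(1+\rho\sigma_{kl})p_l-(1-3\rho)P_I(J_k^0=l).
\]
By (i), we have $\rho p_l\le3\rho\nu_{kl}\le2p_l$, and $\sum_l\nu_{kl}=1$. Put each unit in a set $R_1$ independently with probability $3\rho$, and redraw the donor of each $k\in R_1$ independently from $(\nu_{kl})_l$. The result $J^1$ has $P_I(J^1_k=l)=(1+\rho\sigma_{kl})p_l$. By (\ref{eq:dual}),
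\begin{equation}\label{eq:gain}
E_I\xi(J^1)=0,\qquad E_I\Theta'(J^1)=\rho\|\theta'\|,\qquad E_I|\Theta'(J^1)|\le3\|\theta'\|.
\end{equation}

Independently, put each unit in a set $R_2$ with probability $n^{-0.15}$, and draw $Y_0$ uniformly in $[-A,A]$, where $A=n^{0.84}$. Give the units of $R_2$ new donors in turn, keeping a running sum of their terms $w_k\tilde e_l$. The next donor is drawn from $p$ conditioned on $S_+$ if the running sum is at most $Y_0$, and from $p$ conditioned on $S_-$ otherwise. Let $Y$ be the final sum and $J^2$ the resulting assignment. Then
\[
\xi(J^2)=X+Y,\qquad X=\sum_{k\notin R_2}w_k\tilde e_{J_k^1}.
\]
Also, $J^2=J^0[a]$ for a random patch $a$ on $R_1\cup R_2$ which is independent of $J^0$.

Let $\mathcal E$ be the event that $|R_1|\le6\rho n$, that $|R_2|$ is within a factor $2$ of $n^{-0.15}n_m$, and that $|X|\le A/2$. Given $J^0$, the variable $X$ is a sum of independent terms bounded by $C\sqrt n$. Its conditional variance is at most $C\sum_k(\tilde e_{J_k^0}^2+2\sum_lp_l\tilde e_l^2)\le Cn^{1.31}$. By (\ref{eq:gain}), its conditional mean is
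\[
(1-n^{-0.15})(1-3\rho)\{\xi(J^0)-E_I\xi(J^0)\}.
\]
Lemma \ref{l:res}(a,d) gives $|E_I\xi(J^0)|\le2n^{0.82}$. Part (d) and Bernstein's inequality then give $P_I(\mathcal E^c)\le2n^{-10}$. On $\mathcal E$, the running sum makes at least $cn^{0.85}$ steps towards $Y_0$, each of size in $[c,C]$. Therefore $|Y-Y_0|\le C$.

\medskip\noindent\emph{Step 3: the smooth kernel.} Since $\delta\le1$, we have $\int\Lambda=1$ and, for bounded $x'$,
\[
|\Lambda(x+x')|\le\Lambda^*(x),\qquad|\Lambda(x+x')-\Lambda(x)|\le T_0\Lambda^*(x),
\]
where $\Lambda^*(x)=CT_0(1+T_0|x|)^{-2}$. Put $\Omega=2A\Lambda(\xi(J^2))$, and let $\mathcal F$ be generated by $J^0,J^1,R_1,R_2$. Integrating over $Y_0$, we obtain on $\mathcal E$
\begin{gather*}
E_I(\Omega\mid\mathcal F)=\int_{-A}^A\Lambda(X+x)\,dx+O(T_0)=1+O(n^{-0.15}),\\
E_I(|\Omega|\mid\mathcal F)\le C,\qquad E_I\{|\Omega|1(J_k^2=l)\mid\mathcal F\}\le Cp_l\quad(k\in R_2).
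\end{gather*}
The last bound holds because $P_I(J^2_k=l\mid\mathcal F,Y_0)\le Cp_l$, by Lemma \ref{l:res}(b). We always have $|\Omega|\le Cn$, $|\Theta'|\le Cn\|\theta'\|$ and $|D_t|\le1$, so that $\mathcal E^c$ is negligible below. Write
\[
\Theta'(J^2)=\Theta'(J^1)+\sum_{k\in R_2}(\theta'_{kJ_k^2}-\theta'_{kJ_k^1}).
\]
As $R_2$ is independent of $J^1$, the last sum contributes $O(n^{-0.15})\|\theta'\|$ to $E_I\{\Omega\Theta'(J^2)\}$. On $\mathcal E$, we also have $|D_t(J^2)-D_t(J^0)|\le C\rho$. Together with (\ref{eq:gain}), this gives
\begin{equation}\label{eq:three}
\begin{aligned}
E_I\Omega&=1+o(1),\\
E_I\{\Omega\Theta'(J^2)\}&=\{\rho+O(n^{-0.15})\}\|\theta'\|,\\
E_I\{\Omega D_t(J^2)^2\}&\le C\{E_ID_t(J^0)^2+\rho^2\}.
\end{aligned}
\end{equation}

\noindent\emph{Step 4: the narrow kernel.} Put $\Omega^*=2A\chi(\xi(J^2))1(a\text{ is small})$. We claim that for every monomial,
\begin{equation}\label{eq:swap}
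|E_I\{(\Omega^*-\Omega)\zeta(J^2)\}|\le\exp(-n^{1/2}).
\end{equation}
First, condition on $a$ and apply Lemma \ref{l:high}. This replaces $\chi$ by $\chi*\Phi_{T_1}$ at a cost of at most $2A\exp(-n^{0.9})$. Next, the new kernel is bounded by $CT_1$, and the patch fails to be small with probability at most $\exp(-n^{0.9})$. The indicator may thus be removed at a cost of at most $CAT_1\exp(-n^{0.9})$. Finally, replacing $\chi*\Phi_{T_1}$ by $\Lambda$ costs at most
\[
2A\int_{T_0\le|s|\le2T_1}\big|E_I[\zeta(J^2)\exp\{is\xi(J^2)\}]\big|\,ds.
\]
Condition on $J^0$, on $R_2$ and on the donors of the units in $R_2$. The other donors are then independent, and each has a distribution which dominates $\rho p$. By Lemma \ref{l:res}(c), each such unit not appearing in $\zeta$ contributes a factor of modulus at most
\[
1-\rho+\rho\{|\varphi(w_ks)|+n^{-0.4}\}\le1-cn^{-0.4}.
\]
Since $P_I(|R_2|>n_m/2)\le e^{-cn}$, the integrand is at most $\exp(-cn^{0.6})$. This proves (\ref{eq:swap}).

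The functions $\Theta'$ and $D_t^2$ are linear combinations of monomials. Their absolute coefficients add up to at most $Cn\|\theta'\|$ and $Cn^2$, respectively. Hence (\ref{eq:three}) also holds with the non-negative weight $\Omega^*$. Define
\[
Q(f)=E_I\{\Omega^*1(J^2=f)\}/E_I\Omega^*.
\]
Then $Q\in\mathcal Q$, $E_Q\Theta'\ge0$, and $\gamma\xi\ge0$ on the support of $Q$. Therefore $E_Q\Theta\ge0$.
\end{proof}

\section{Proof of Proposition \ref{p:up}}

\noindent The proposition follows from Lemma \ref{l:key} and from the next lemma with $H=1$ and $m_1=n_m$, since $\sum_lg(n_mp_l)\ge cn$.

\begin{lem}\label{l:geom}
Assume (H1). Suppose either that $H=1$ and the weights are arbitrary, or that the classes and weights are as in Proposition \ref{p:expl}(a). Put $\mathcal H=\sum_{h,l}g(m_hp_l)$. There is a random assignment $J^0$, independent of the errors, which satisfies (i) and (ii), is $\exp(-\mathcal H+Cn^{0.7})$-spread, and has $\sup_tE_ID_t(J^0)^2\le Cn^{-0.6}$.
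\end{lem}

\begin{proof}
Let $M=(M_{hl})$ be an array of independent geometric variables with means $(1-n^{-0.3})m_hp_l$, and let $\pi$ be its probability function. For each class, draw also a reserve list of $m_h$ independent donors from $p$. Let $\mathcal A$ be the event that
\begin{itemize}
\item $(1-2n^{-0.3})m_h\le\sum_lM_{hl}\le m_h$ for every $h$;
\item $\max M_{hl}\le\log^2n$, and no donor occurs more than $\log n$ times in the reserve lists;
\item $\pi(M)\le\exp(-\mathcal H+Cn^{0.7})$.
\end{itemize}
The geometric means are bounded away from $0$ and $\infty$. Thus $-\log\pi(M)$ has mean $\mathcal H+O(n^{0.7})$ and variance $O(n)$. Chebyshev's inequality and the geometric and binomial tail bounds give $P_I(\mathcal A)=1-O(n^{-0.4})$.

Condition on $\mathcal A$. For class $h$, list the first donor $M_{h1}$ times, the second $M_{h2}$ times, and so on. Complete the list to length $m_h$ with the first reserve donors. Match it with the units of the class taken in a uniformly random order. This defines $J^0$. It satisfies (ii), and (i) holds because $P_I(J_k^0=l)\le(1+2n^{-0.3})p_l/P_I(\mathcal A)$.

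Fix the orders, the reserve lists and the sums $\sum_lM_{hl}$. The loads due to the reserve donors are then fixed, and two different arrays $M$ give load vectors at distance at least $\eta$. For $H=1$, this is because the first donor at which the arrays differ receives two nested sets of units of different sizes. In the other case, it is the assumption on the $w_{(h)}$. A ball of radius $\eta/3$ thus corresponds to at most one array for each of the at most $(n+1)^H$ values of the sums. This proves the spread bound.

Given the lists, $D_t(J^0)$ is a sum of $H$ linear permutation statistics with entries $O(1/n)$. Such a statistic on $m$ units has variance at most $(m-1)^{-1}$ times the sum of its $m^2$ squared entries (Hoeffding, 1951), which is $O(1/n)$. The conditional mean of $D_t(J^0)$ is
\[
\sum_{h,l}\bar c_{hl}\{M_{hl}-(1-n^{-0.3})m_hp_l\}+O(n^{-0.3}),
\]
where $\bar c_{hl}=O(1/n)$ is the average of $c_{kl}$ over class $h$. Its second moment is $O(n^{-0.6})$.
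\end{proof}

\section{Proof of Proposition \ref{p:main}}

\noindent Proposition \ref{p:low} with $x=1/n$ shows that, with high probability,
\begin{equation}\label{eq:low}
\sqrt{V^*}\ge\eta\kappa/n.
\end{equation}
Since $\kappa$ is not random, comparing with Proposition \ref{p:up} gives $\kappa\le e^{-cn}$. \\

\noindent For the upper bound, let $J$ attain (\ref{eq:kappa}), independently of the errors, and let $P^*$ be the distribution of $L(J)$. The difficulty is that $J$ may use some donors too often. We move their recipients while changing few loads. To do so, we let recipients share their candidate donors, as in the correlated rounding of Kleinberg and Tardos (2002). \\

\noindent Put $\tau=\lceil n^{0.3}\rceil$ and $T=\lceil n^{0.2}\rceil$. Call a unit \emph{marked} if its donor is used more than $\tau$ times. Let
\[
h_{kl}=P_I(k\text{ is marked},\,J_k=l)\le p_l,\qquad h_k=\sum_lh_{kl}.
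\]
Split $S_m$ into $\lceil n_m/\tau\rceil$ fixed blocks of at most $\tau$ units. Draw $T$ candidates for each block and one private candidate for each unit, all independently from $p$. A marked unit $k$ examines the candidates of its block in turn, accepts candidate $l$ with probability $h_{kl}/p_l$, and moves to the first one accepted. If it accepts none, it is called \emph{late} and moves to its private candidate. Unmarked units keep their donors. Let $J'$ be the result. \\

\noindent Unit $k$ is late with probability $h_k(1-h_k)^T\le1/T$, and
\[
P_I(J'_k=l)\le(p_l-h_{kl})+h_k\sum_{i=0}^{T-1}(1-h_k)^ih_{kl}+\frac{p_l}T\le\Big(1+\frac1T\Big)p_l.
\]
Let $\mathcal A$ be the event that $P^*(L(J))\le n\kappa$, that at most $n^{0.9}$ units are late, and that no donor occurs more than $\log n$ times among the candidates. By Markov's inequality, the first two conditions fail with probabilities at most $1/n$ and $n^{-0.1}$. There are at most $2n$ candidates, so that the third fails with probability $o(1/n)$. Let $J^0$ be $J'$ conditioned on $\mathcal A$. Since $P_I(\mathcal A)\ge1-2n^{-0.1}$, it satisfies (i). No donor is used more than $\tau(1+\log n)$ times, which gives (ii). \\

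\noindent On $\mathcal A$, the vectors $L(J')$ and $L(J)$ differ in at most
\[
n_m/\tau+T\lceil n_m/\tau\rceil+n^{0.9}\le Cn^{0.9}
\]
coordinates. Choose these coordinates, and cover the range $[0,W]$ of each by intervals of length $\eta/3$. If $L(J')$ lies in a given ball of radius $\eta/3$, then $L(J)$ lies in one of at most $(Cn^2/\eta)^{Cn^{0.9}}$ fixed balls of the same radius. By (H5), each contains at most one load vector, which occurs together with $\mathcal A$ with probability at most $n\kappa$. Hence $J^0$ is $\kappa\exp(Cn^{0.91})$-spread. Lemma \ref{l:key} yields a donor imputation with $|\xi|\le\kappa\exp(n^{0.94})$. With (\ref{eq:low}), this completes the proof. \qed

\section{Proof of Proposition \ref{p:expl}}

\noindent We begin with the lower bounds on $V^*$. Let $J$ attain (\ref{eq:kappa}), and let $\Ent$ denote Shannon entropy. Jensen's inequality gives $\log(1/\kappa)\le\Ent\{L(J)\}$. The loads are a function of the $J_k$. They are also a function of the numbers of units of each weight assigned to each donor, whose means are $m_hp_l$. Entropy is subadditive, and the geometric distribution maximizes it among distributions on $\{0,1,\ldots\}$ with a given mean. Therefore
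\begin{equation}\label{eq:ent}
\log\frac1\kappa\le\min\Big\{n_m\Ent(p),\ \sum_{h,l}g(m_hp_l)\Big\}.
\end{equation}
Inequality (\ref{eq:low}) does not use (H5). With (\ref{eq:ent}), it gives the lower bounds in (a) and (b). For (c), use $g(x)\le x+x\log(2/x)$ for $x\le1$, which gives
\[
\sum_{h,l}g(m_hp_l)\le\sum_hm_h\log\frac{n_m}{m_h}+Cn\le\log\frac{n_m!}{\prod_hm_h!}+Cn.
\]

\noindent We now turn to the upper bounds. Case (a) follows from Lemmas \ref{l:key} and \ref{l:geom}. \\

\noindent For (b), let $\pi(f)=\prod_kp_{f_k}$. Let $\mathcal A$ be the set of assignments which use no donor more than $\log n$ times and satisfy $\pi(f)\le\exp\{-n_m\Ent(p)+n^{0.7}\}$. Since $\log(np_l)$ is bounded, Chebyshev's inequality and the binomial tail bound give $\pi(\mathcal A)=1-O(n^{-0.4})$. For $f\in\mathcal A$, put
\[
\Pi(f)=\pi\{f':\|L(f')-L(f)\|_\infty\le\eta\}.
\]
Given $f'$, form the multigraph with an edge from $f_k$ to $f'_k$ whenever these donors differ. Let $\Gamma$ be the set of its non-isolated vertices. The vector $L(f')-L(f)$ is its oriented incidence matrix applied to the weights. A spanning forest has $i\ge|\Gamma|/2$ edges, and deleting one vertex from each tree leaves an $i\times i$ submatrix with determinant $\pm1$. Conditioning on the other weights, the probability that $\|L(f')-L(f)\|_\infty\le\eta$ is thus at most $(C\eta)^{|\Gamma|/2}$. \\

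\noindent For a given $\Gamma$, the assignment $f'$ agrees with $f$ outside a fixed set of at most $|\Gamma|\log n$ units. Such assignments have total probability at most $\pi(f)(C_1n)^{|\Gamma|\log n}$. Summing over $\Gamma$, the expectation of $\Pi(f)$ over the weights is at most
\[
\pi(f)\big\{1+(C_1n)^{\log n}(C\eta)^{1/2}\big\}^{n_r}\le2\pi(f).
\]
By Markov's inequality applied twice, with probability at least $1-2n^{-1/2}$ over the weights, the $f\in\mathcal A$ with $\Pi(f)>n\pi(f)$ have total probability at most $n^{-1/2}$. Remove them from $\mathcal A$, and let $J^0$ follow $\pi$ conditioned on the remaining set. It satisfies (i) and (ii), and $E_ID_t(J^0)^2\le2E_\pi D_t^2\le C/n$. A ball of radius $\eta/3$ which contains the load vector of a remaining $f$ has probability at most $2\Pi(f)$. Hence $J^0$ is $2n\exp\{-n_m\Ent(p)+n^{0.7}\}$-spread, and Lemma \ref{l:key} applies conditionally on the weights. \\

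\noindent For (c), select $n_m$ distinct donors with inclusion probabilities $n_mp_l$, for instance by systematic sampling, and match them with the non-respondents uniformly at random. This assignment satisfies (i) and (ii). Given the selected donors, its load vector is uniform on $n_m!/\prod_hm_h!$ points which are at least $\eta$ apart. It is thus $\alpha$-spread with $\alpha=\prod_hm_h!/n_m!$. If $\alpha\le\exp(-n^{0.93})$, Lemma \ref{l:key} gives the result. Otherwise, Proposition \ref{p:up} gives $\log V^*\le0\le2\log\alpha+2n$. \qed

\end{document}
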